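# An Upper Bound Theorem for Minimum-Support Solutions of Polyhedral Concave Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

When a solution with the fewest nonzeros is used to select features, it matters how many other selections are equally good. Consider a concave program with constraints $Ax=b,\ x\ge0$, whose solution set has dimension $d$ and whose sparsest solutions have $k\ge1$ nonzeros. We prove that it has at most
$$\binom{k+\lfloor d/2\rfloor}{k}+\binom{k+\lfloor (d-1)/2\rfloor}{k}$$
sparsest solutions. This bound is attained for all $d$ and $k$ and does not depend on the number of variables. It follows from a strengthening of McMullen's Upper Bound Theorem: in any $d$-polytope, the $j$-faces that lie on all but at most $k$ of the facets are no more numerous than the $j$-faces of the dual cyclic polytope with $d+k-j$ facets. We deduce bounds for general linear programs and monotone linear complementarity problems, and show that a simple enumeration of their minimum supports is worst-case optimal up to a polynomial factor.

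## 1 Introduction

Prompted by problems in machine learning, Mangasarian [11] studied the program
$$\min_{x\in S} f(x), \tag{1}$$
where $f$ is concave on $\mathbb R^n$ and $S$ is polyhedral. He sought a *minimum-support* solution, that is, one with the fewest nonzero components, among the vertices of $S$. In his two main examples, linear programs and linear complementarity problems, the variables are nonnegative, and we assume this throughout. (Without it, a minimum-support vertex need not exist: take $f=0$ and $S=[-1,1]$.)

We ask **how many minimum-support solutions there can be**. The natural parameters are the number $k$ of their nonzero components and the dimension $d$ of the affine hull of the solution set.

We have not found this question in the literature. Chen and Xiang [5] study the characterization and computation of sparse solutions of complementarity problems. Damaschke [6] enumerates small supports when the equations themselves are sparse. The best general bounds that we know come from two classical theorems.

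The first is Bollobás's inequality [3]. For each minimum support, there are at most $d$ components outside it whose vanishing forces a solution to vanish everywhere outside it. This set of components meets every other minimum support, so there are at most $\binom{d+k}{k}$ minimum supports. For variables of unrestricted sign, a generic $d$-dimensional affine set in $\mathbb R^{d+k}$ attains this bound.

The second is McMullen's Upper Bound Theorem [12], which says that the dual cyclic polytope has the most $j$-faces among $d$-polytopes with a given number of facets. For constraints $Ax=b,\ x\ge0$, it answers our question when $n=d+k$. Sparse solutions, however, are typically degenerate, and $n$ is then larger. One can discard all but $(d+1)k$ variables, but the resulting bound is $d^{\,d/2+o(d)}$ when $k=d$. Nor can the degeneracy be perturbed away, since that raises the support of every vertex to $n-d$. The refinement for nonsimplicial polytopes in [13] allows, in our terms, only one degenerate vertex.

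For $0\le j\le d$ and $m:=k-j\ge1$, define
$$\Phi_j(d,k):=\sum_{s=0}^{\lfloor d/2\rfloor}\binom{m-1+s}{s}\binom{d-s}{j}+\sum_{s=0}^{\lfloor (d-1)/2\rfloor}\binom{m-1+s}{s}\binom{s}{j}. \tag{2}$$
For $d\ge2$, this is the number of $j$-faces of the dual cyclic $d$-polytope with $d+m$ facets [14, Section 8.4]. Our principal result, Theorem 2.5, states that $\Phi_j(d,k)$ bounds the number of $j$-faces with support at most $k$, *however many constraints there are*. McMullen's theorem is the case $k=n-d+j$, in which every $j$-face qualifies.

Section 2 proves this result. Section 3 derives the exact answer for equality-constrained programs (Theorem 3.1), the answer within a factor $\min\{k,d+1\}$ for general ones (Theorem 3.2), and bounds for complementarity problems (Corollary 3.3). Section 4 treats enumeration.

We follow Alon and Kalai [1] in splitting the count into two halves and using exterior algebra. For $j=0$, Lemma 2.1 is the skew Bollobás inequality of Frankl [7] and Kalai [8], whose method goes back to Lovász [9]. We use the lexicographic perturbation of Charnes [4], but apply it to each face separately so that supports are preserved. The differential forms in Lemma 2.4 were suggested by the cellular resolutions of Bayer and Sturmfels [2].

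### 1.1 Notation

A prime denotes transposition, $e$ is a vector of ones, and $[t]=\{1,\dots,t\}$. The support of $x$ is $\operatorname{supp}x=\{i\mid x_i\ne0\}$, and $|I|$ is the number of elements of $I$. The dimension of a set $X$ is that of its affine hull $\operatorname{aff}X$. Faces are nonempty, and a $j$-face is a face of dimension $j$. For vectors $g_i$, we write $g_I$ for the exterior product of the $g_i$, $i\in I$, in increasing order of $i$. Finally,
$$\Psi(d,k):=\sum_{j=0}^{\min\{d,\,k-1\}}\Phi_j(d,k). \tag{3}$$

## 2 Faces of Small Support

Four lemmas precede the principal result. The first is purely algebraic. It concerns finite indexed families of pairs $(D,I)$ of disjoint finite sets of positive integers. For $r\ge0$ and $0\le j\le k$, the families *of type* $(r,j,k)$ are those generated by the following rules.

**(T1)** The empty family has type $(r,j,k)$. So does a single pair with $|D|\le r$ and $|I|=k$.

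**(T2)** Let $\mathcal G$ and $\mathcal H$ have type $(r,j,k)$. If the set $D$ of every member of $\mathcal H$ meets the set $I$ of every member of $\mathcal G$, then $\mathcal G\cup\mathcal H$ has type $(r,j,k)$.

**(T3)** Let $r,j\ge1$. Suppose that an index $t$ lies in the set $I$ of every member of $\mathcal H$ and of no member of $\mathcal G$. If deleting $t$ from all sets gives $\mathcal G$ type $(r-1,j,k)$ and $\mathcal H$ type $(r,j-1,k-1)$, then $\mathcal G\cup\mathcal H$ has type $(r,j,k)$.

Every member of a family of type $(r,j,k)$ satisfies $|D|\le r$ and $|I|=k$.

**Lemma 2.1 Branching Set-Pair Inequality** *Let $d=r+j$, $m=k-j\ge1$ and $0\le l\le d$. A family of type $(r,j,k)$ in which every $D$ has at most $l$ elements has at most*
$$\sum_{s=0}^{l}\binom{m-1+s}{s}\binom{d-s}{j} \tag{4}$$
*members.*

**Proof** Let $V$ be a real vector space with basis $a_1,\dots,a_{r+k}$, and assign a vector $g_i\in V$ to each index $i$. We form a matrix. Each member $(D,I)$ contributes one column, labelled $g_I$, and the rows labelled
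$$g_D\wedge a_H,\qquad H\subset[\,d-|D|\,],\quad |H|=r-|D|. \tag{5}$$
An entry is the exterior product of its row and column labels, regarded as an element of $\bigwedge^{r+k}V\cong\mathbb R$.

We claim that, for any family of any type, some choice of the $g_i$ makes the columns independent. Since the entries are polynomials in the $g_i$, a generic choice then does so too. We argue by induction on the rules.

For (T1), take $H=[\,r-|D|\,]$ and let the $g_i$, $i\in D\cup I$, be the remaining basis vectors. For (T2), the rows from $\mathcal H$ vanish on the columns from $\mathcal G$, so the matrix is block triangular.

For (T3), choose the $g_i$ with $i\ne t$ generically in the span of $a_2,\dots,a_{r+k}$. With respect to this basis, the matrices of the two reduced families have independent columns. For $\tau>0$, put
$$g_t=a_1+\tau a_2+\tau^2a_3+\cdots .$$
There are three kinds of rows in the reduced matrices.

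* A reduced row of a member of $\mathcal H$ is $g_D\wedge a_H$ with $H\subset\{2,\dots,d-|D|\}$ and $|H|=r-|D|$. It is itself of the form (5).
* A reduced row of a member of $\mathcal G$ with $t\notin D$ has the same form, with $|H|=r-1-|D|$. Its product with $a_1$ is of the form (5), up to sign.
* For a member of $\mathcal G$ with $t\in D$, let $s=d-|D|$. A reduced row is $g_{D\setminus\{t\}}\wedge a_H$ with $H\subset\{2,\dots,s+1\}$ and $|H|=r-|D|$. Replace the factor $a_{s+1}$, if present, by
$$a_{s+1}+\tau a_{s+2}+\cdots=\tau^{-s}\big(g_t-a_1-\cdots-\tau^{s-1}a_s\big),$$
and multiply by $g_t$. The result is a linear combination of the rows (5). It tends to $a_1\wedge g_{D\setminus\{t\}}\wedge a_H$ as $\tau\downarrow0$.

Thus suitable combinations of the rows (5) converge to the reduced rows of $\mathcal H$ and to $a_1$ times the reduced rows of $\mathcal G$. The column labels from $\mathcal G$ are constant, and those from $\mathcal H$ converge to $\pm a_1\wedge g_{I\setminus\{t\}}$. The limiting matrix is block diagonal. Up to signs of rows and columns, its blocks are the two reduced matrices. Its columns are therefore independent, and so are the original columns for small $\tau>0$. This proves the claim.

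Now suppose that $|D|\le l$ for all members. Every label (5) then lies in the span of those $a_K$, with $K\subset[d+m]$ and $|K|=r$, for which at most $l$ elements of $K$ exceed $d-l$. The number of such $K$ bounds the rank, and hence the number of members.

The condition on $K$ says that its complement, which has $k$ elements, has at most $j$ elements in $[d-l]$. Equivalently, the $(j+1)$st smallest element of the complement is $d-s+1$ for some $0\le s\le l$. The $j$ elements before it can be chosen in $\binom{d-s}{j}$ ways, and the $m-1$ elements after it in $\binom{m-1+s}{s}$ ways. This gives (4). $\diamondsuit$

We now fix the setting for the next three lemmas. Let $\mathcal A\subset\mathbb R^n$ be an affine set of dimension $d$ such that $P=\{x\in\mathcal A\mid x\ge0\}$ is bounded. The relative interior points of a face $F$ of $P$ have a common support $I_F$, which we call the support of $F$. It determines $F$, because
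$$\operatorname{aff}F=\{x\in\mathcal A\mid x_i=0,\ i\notin I_F\}. \tag{6}$$
Fix $0\le j\le d$ and $k>j$, and put $r=d-j$ and $m=k-j$. Let $\mathcal F$ be the set of $j$-faces with $|I_F|\le k$.

Shrink each $F\in\mathcal F$ within its own affine hull:
$$F_\eta=\{x\in\operatorname{aff}F\mid x_i\ge\eta^i,\ i\in I_F\}.$$
Throughout, $\eta>0$ is small enough that the finitely many polynomials in $\eta$ that occur have their limiting signs. Then $F_\eta$ is a $j$-dimensional polytope, and all its points have support $I_F$.

Exactly $j$ inequalities are active at each vertex of $F_\eta$. Indeed, any $j+1$ components satisfy a nontrivial relation $\sum\mu_ix_i=\mu_0$ on $\operatorname{aff}F$, whereas $\sum\mu_i\eta^i\ne\mu_0$. In particular, $F_\eta$ is simple. The vertex with active set $J$ can be written as
$$\sum_{i=0}^n\eta^iw^i. \tag{7}$$
Here $w^0$ is the point of $\operatorname{aff}F$ that vanishes on $J$. For $i\in J$, the vector $w^i$ is parallel to $F$, has $i$th component one, and vanishes on the rest of $J$. All other $w^i$ are zero.

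Only finitely many vectors $w^i$ arise, and they do not depend on $\eta$. Choose $c\in\mathbb R^n$ so that $w\mapsto c'w$ is injective on the set consisting of these vectors and $0$. The values of $c'x$ at the vertices of all the $F_\eta$ are then distinct.

Let $x^F$ be the vertex minimizing $c'x$ on $F_\eta$. Denote its active set by $J_F$ and its coefficients in (7) by $w^{F,i}$, and put $y^F_i=c'w^{F,i}$. For $i\in J_F$, the vector $w^{F,i}$ is an edge direction at $x^F$, so $y_i^F>0$. For all other $i\ge1$, we have $y_i^F=0$.

For $0\le t\le n+1$, write $F\sim_tG$ if $y^F_i=y^G_i$ for all $0\le i<t$. By the choice of $c$, this means that $w^{F,i}=w^{G,i}$ for these $i$. In particular, $F\sim_{n+1}G$ implies $F=G$.

Call $t\in[n]$ a *fork* of $F$ if, among the faces $G\sim_tF$, some have $t\in J_G$ and some have $t\notin J_G$. Let $Z_F$ be the set of forks of $F$ that are not in $J_F$.

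**Lemma 2.2 Reduced Costs of a Face**

*(a) If $F\sim_tG$, $t\in J_G$ and $t\notin J_F$, then $t\notin I_F$. In particular, $Z_F\cap I_F=\emptyset$.*

*(b) For each $F\in\mathcal F$ there are disjoint sets $D_F,U_F\subset[n]\setminus I_F$ and numbers $\lambda_i>0$ such that $|D_F\cup U_F\cup Z_F|\le r$ and*
$$c'x=y_0^F+\sum_{i\in J_F}y^F_ix_i+\sum_{i\in U_F}\lambda_ix_i-\sum_{i\in D_F}\lambda_ix_i\qquad\text{for all }x\in\mathcal A. \tag{8}$$

*(c) If $F\sim_tG$, $y^G_t<y^F_t$, and either $t=0$ or $t\in J_G$, then $D_F\cap I_G\ne\emptyset$.*

**Proof** Put $x^{F,t}=\sum_{i=0}^t\eta^iw^{F,i}$. A polynomial that is nonnegative for small $\eta>0$ remains so when its terms of degree above $t$ are dropped. Applying this to $x^F_h-\eta^h$ for $h\in I_F$ gives
$$x^{F,t}\in F,\qquad x^{F,t}_h\ge\eta^h\quad\text{for }h\in I_F\cap[t]. \tag{9}$$

(a) Since $t\in J_G$, the vectors $w^{F,i}=w^{G,i}$ with $i<t$ have zero $t$th component. Also $w^{F,t}=0$. Hence $x^{F,t}_t=0$, and (9) gives $t\notin I_F$.

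(b) For $t\in Z_F$, choose $G\sim_tF$ with $t\in J_G$. Every $s\in Z_F$ with $s<t$ also lies in $Z_G$, and hence outside $I_G$. Thus $w^{G,t}$ is parallel to $\mathcal A$, has $t$th component one, and vanishes on the earlier elements of $Z_F$. It follows that the components indexed by $Z_F$ are linearly independent functionals on the direction space of $\mathcal A$.

By (6), the components outside $I_F$ have rank $r$ on that space. Extend $Z_F$ to a set $B$ indexing a basis of them. The components in $B\cup J_F$ then form a coordinate system on $\mathcal A$. Express $c'x$ in these coordinates, and let $U_F$ and $D_F$ be the indices in $B$ with positive and negative coefficients respectively. Restricting to $\operatorname{aff}F$ identifies the remaining coefficients as those in (8).

(c) Suppose that $D_F\cap I_G=\emptyset$, and substitute $x=x^{G,t}$ in (8). By (9), this point is nonnegative and vanishes on $D_F$. Every $i\in J_F\cap[t]$ belongs to $J_G$, so $x_i=\eta^i$ for these $i$. We obtain the contradiction
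$$c'x\ \ge\ \sum_{i=0}^t y_i^F\eta^i\ >\ \sum_{i=0}^t y_i^G\eta^i\ =\ c'x.\qquad\diamondsuit$$

We count separately the faces for which $D_F$ is small and those for which $U_F$ is small.

**Lemma 2.3 Faces with Few Negative Reduced Costs** *For $0\le l\le d$, the number of $F\in\mathcal F$ with $|D_F|\le l$ is at most (4).*

**Proof** Enlarge each $I_F$ to a set $\hat I_F$ of exactly $k$ elements, using new indices beyond $n$. Let $C$ be an equivalence class of $\sim_t$ in $\mathcal F$. All $F\in C$ have the same forks below $t$. These split, independently of $F\in C$, into a set $Z\subset Z_F$ and a set $Q\subset J_F$. We show by downward induction on $t$ that the family
$$(D_F\setminus Z,\ \hat I_F\setminus Q),\qquad F\in C,\quad |D_F|\le l,$$
has type $(r-|Z|,\ j-|Q|,\ k-|Q|)$.

If $t=n+1$, then $C$ consists of one face, and (T1) applies by Lemma 2.2(b). If $t\le n$, then $C$ splits into classes of $\sim_{t+1}$ according to the value of $y_t$. There are three cases.

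* If $t\ge1$ and all values are zero, nothing changes.
* If $t=0$ or all values are positive, merge the classes by (T2), in increasing order of $y_t$. Lemma 2.2(c) supplies the required element of $D_F\cap I_G$. This element is not deleted, because $Z\cap I_G=\emptyset$ and $Q\cap D_F=\emptyset$.
* Otherwise $t$ is a fork. Merge the classes with $y_t>0$ as above, with $Q\cup\{t\}$ in place of $Q$. For the class with $y_t=0$, the induction hypothesis holds with $Z\cup\{t\}$ in place of $Z$. The index $t$ lies in the supports of all the former faces and, by Lemma 2.2(a), of none of the latter. Also $|Z|+1\le r$ and $|Q|+1\le j$. Hence (T3) applies.

For $t=0$ we obtain a family of type $(r,j,k)$, and Lemma 2.1 gives the bound. $\diamondsuit$

**Lemma 2.4 Faces with Few Positive Reduced Costs** *For any integer $p$, the number of $F\in\mathcal F$ with $|U_F|+j\le p$ is at most*
$$\sum_{s=0}^{p}\binom{m-1+s}{s}\binom sj. \tag{10}$$

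**Proof** We may assume that $p\ge j$. Consider differential $j$-forms in variables $\xi_0,\dots,\xi_p$ whose coefficients are homogeneous polynomials of degree $m$. Let $\kappa$ denote contraction with the vector field $\sum_s\xi_s\,\partial/\partial\xi_s$, and let $W_p$ be the space of those forms that $\kappa$ annihilates. We show that $\dim W_p$ is at most (10), and then assign independent elements of $W_p$ to the faces.

Write $z\in W_p$ as $\alpha+\mathrm d\xi_p\wedge\beta$, where $\alpha$ and $\beta$ do not involve $\mathrm d\xi_p$. The equation $\kappa z=0$ gives $\xi_p\beta=-\kappa\alpha$, so $\alpha$ determines $z$. Now write $\alpha=\alpha_0+\xi_p\alpha_1$, where $\alpha_0$ does not involve $\xi_p$. Setting $\xi_p=0$ shows that $\alpha_0\in W_{p-1}$. The form $\alpha_1$ lies in a space of dimension $\binom{m-1+p}{p}\binom pj$. Since $m\ge1$, we have $W_{-1}=\{0\}$, and induction bounds $\dim W_p$ by (10).

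Choose linear forms $\ell_0,\dots,\ell_n$ in $\xi$, any $p+1$ or fewer of which are independent. For $G\in\mathcal F$, the active sets $K$ of the vertices of $G_\eta$ are the facets of the simplicial sphere dual to $G_\eta$. Orient this sphere, so that $\sum_K\sigma_K[K]$ is a reduced cycle with $\sigma_K=\pm1$. For $j=0$, there is just the term $K=\emptyset$. Define
$$z_G=\ell_0^{\,k-|I_G|}\sum_K\sigma_K\Big(\prod_{i\in I_G\setminus K}\ell_i\Big)\bigwedge_{i\in K}\mathrm d\ell_i. \tag{11}$$
Since $\kappa\,\mathrm d\ell_i=\ell_i$, the operator $\kappa$ acts on the terms of (11) as the simplicial boundary operator acts on $[K]$. Hence $z_G\in W_p$.

Now let $|U_F|+j\le p$. Choose a point $\xi^F$ at which exactly the $\ell_i$ with $i\in U_F\cup J_F$ vanish. For each $h\in J_F$, choose a vector $v^h$ with $\ell_h(v^h)=1$ and $\ell_i(v^h)=0$ for all other $i\in U_F\cup J_F$. Let $\phi_F(z)$ be the value of the form $z$ at the point $\xi^F$ on the vectors $(v^h)_{h\in J_F}$.

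Suppose that $\phi_F$ is nonzero on the term of (11) belonging to a vertex $x$ of $G_\eta$ with active set $K$. Then
$$(U_F\cup J_F)\cap(I_G\setminus K)=\emptyset\qquad\text{and}\qquad U_F\cap K=\emptyset.$$
Thus $x_i=0$ for $i\in U_F$, and $x_i\in\{0,\eta^i\}$ for $i\in J_F$. Since $x\ge0$, equation (8) gives
$$c'x^G\le c'x\le c'x^F.$$
Consequently $\phi_F(z_G)=0$ whenever $c'x^G>c'x^F$. When $G=F$, only the term belonging to $x^F$ can contribute, and its contribution is nonzero by the choice of $\xi^F$ and the $v^h$.

Order the faces in question by $c'x^F$. The matrix $(\phi_F(z_G))$ is then triangular with nonzero diagonal, so their forms $z_G$ are independent. $\diamondsuit$

The two counts together give the principal result.

**Theorem 2.5 Upper Bound Theorem for Faces of Small Support** *Let $\mathcal A\subset\mathbb R^n$ be an affine set of dimension $d$, and let $P=\{x\in\mathcal A\mid x\ge0\}$ be bounded. For $0\le j\le d$ and $k>j$, at most $\Phi_j(d,k)$ of the $j$-faces of $P$ have a support of at most $k$ elements. The bound is attained for all such $d$, $j$ and $k$.*

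**Proof** Put $l=\lfloor d/2\rfloor$ and $p=d-l-1=\lfloor(d-1)/2\rfloor$. Since $|D_F|+|U_F|\le d-j$, every $F\in\mathcal F$ satisfies $|D_F|\le l$ or $|U_F|+j\le p$. Adding (4) and (10) gives (2).

For attainment with $d\ge2$, take the dual cyclic $d$-polytope with $d+m$ facets and represent each point by its vector of slacks. This gives a polytope
$$P_{d,m}=\{x\in\mathbb R^{d+m}\mid Ax=b,\ x\ge0\},\qquad \operatorname{rank}A=m. \tag{12}$$
It is simple, so each of its $\Phi_j(d,k)$ faces of dimension $j$ has a support of exactly $m+j=k$ elements. For $d\le1$, the same holds for the polytope defined by $x\ge0$, $x_1+\dots+x_{d+1}=1$ and $x_i=1$ for $d+1<i\le d+m$. $\diamondsuit$

If an arbitrary $d$-polytope is represented by its slacks, the support of a face is the set of facets that do not contain it. This gives the form of the theorem stated in the abstract. For solution sets, which need not be bounded or convex, we use the following version.

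**Corollary 2.6 Small Supports in an Arbitrary Nonnegative Set** *Let $X$ be a set of nonnegative vectors, of dimension at most $d$, with linear span $L$. Consider the nonempty supports $I$ of points of $X$ with $|I|\le k$. For $0\le j\le\min\{d,k-1\}$, at most $\Phi_j(d,k)$ of them satisfy*
$$\dim\{y\in L\mid\operatorname{supp}y\subset I\}=j+1. \tag{13}$$
*In all, there are at most $\Psi(d,k)$ of them.*

**Proof** We have $\dim L\le d+1$. Append components and replace $L$ by $L\times\mathbb R^{d+1-\dim L}$, which does not affect (13). Apply Theorem 2.5 to $\mathcal A=\{y\in L\mid e'y=1\}$. If $x\in X$ has support $I$ satisfying (13), then by (6) the point $x/e'x$ lies in the relative interior of a $j$-face with support $I$. The last assertion follows because the dimension in (13) lies between $1$ and $\min\{d+1,k\}$. $\diamondsuit$

## 3 The Number of Minimum-Support Solutions

We first consider equality constraints, for which the answer is exact.

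**Theorem 3.1 Maximum Number of Minimum-Support Solutions** *Let $f$ be concave and $S=\{x\mid Ax=b,\ x\ge0\}$. Suppose that (1) has a nonempty solution set of dimension at most $d$, and that its minimum-support solutions have $k\ge1$ nonzero components. Then their number is at most*
$$\Phi_0(d,k)=\binom{k+\lfloor d/2\rfloor}{k}+\binom{k+\lfloor(d-1)/2\rfloor}{k}. \tag{14}$$
*For every $d\ge0$ and $k\ge1$, some linear program attains this bound.*

**Proof** Let $x$ be a minimum-support solution with support $I$. The columns of $A$ indexed by $I$ are independent. Otherwise $x$ would be interior to the feasible interval of a line on which all components outside $I$ vanish. A concave function minimized at an interior point of an interval is constant on it. This interval has an endpoint, which would then be a solution with smaller support.

It follows that $I$ determines $x$. Moreover, every $y$ in the span of the solution set satisfies $Ay=\lambda b$ for some $\lambda$, and $\operatorname{supp}y\subset I$ then forces $y=\lambda x$. Thus (13) holds with $j=0$, and Corollary 2.6 applies. Summing (2) for $j=0$ gives (14). Equality holds for $f=0$ and $S=P_{d,k}$. $\diamondsuit$

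With inequality constraints $Ax\ge b,\ x\ge0$, infinitely many minimum-support solutions may share one support, so we count supports. Here the faces of positive dimension are needed.

**Theorem 3.2 Number of Minimum Supports under General Constraints** *Let $\mu(d,k)$ be the largest possible number of distinct supports of minimum-support solutions of (1), where $S$ lies in the nonnegative orthant, the solution set has dimension at most $d$, and these supports have $k\ge1$ elements. Then*
$$\frac{\Psi(d,k)}{\min\{k,d+1\}}\ \le\ \max_j\Phi_j(d,k)\ \le\ \mu(d,k)\ \le\ \Psi(d,k). \tag{15}$$
*The lower bound holds already for linear programs.*

**Proof** The first inequality follows from (3), and the last from Corollary 2.6. For the middle one, let $f=0$ and let $S$ be the convex hull of the barycenters of the $j$-faces of $P_{d,k-j}$. These barycenters have $\Phi_j(d,k)$ distinct supports, each of $k$ elements. The support of every point of $S$ contains one of them. $\diamondsuit$

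For fixed $d$, both $\Phi_0(d,k)$ and $\Psi(d,k)$ have order $k^{\lfloor d/2\rfloor}$, whereas the Bollobás bound has order $k^d$. When $d$ and $k$ grow together, the improvement is exponential. To see this, note that (2) and (3) give, for $0<\theta<1$,
$$\sum_{k\ge1}\Psi(d,k)\theta^k=\sum_{s=0}^{\lfloor d/2\rfloor}\frac{\theta(1+\theta)^{d-s}}{(1-\theta)^{s+1}}+\sum_{s=0}^{\lfloor (d-1)/2\rfloor}\frac{\theta(1+\theta)^{s}}{(1-\theta)^{s+1}}.$$
Taking $\theta=1/\gamma$ with $\gamma=(1+\sqrt5)/2$ yields $\Psi(d,k)\le(d+1)\gamma^{3d/2+k+1}$. For $k=d$, the Bollobás bound $4^{d-o(d)}$ thus falls to $O(3.331^d)$ under general constraints. By (14) and Stirling's formula, it falls to $O(2.599^d)$ under equality constraints.

We next consider the linear complementarity problem
$$0\le x\ \perp\ Mx+q\ge0, \tag{16}$$
with $M\in\mathbb R^{n\times n}$ positive semidefinite. If $\bar x$ is one solution, then by [10, Corollary 2] the solution set is
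$$\{x\mid Mx+q\ge0,\ x\ge0,\ q'(x-\bar x)=0,\ (M+M')(x-\bar x)=0\}. \tag{17}$$

**Corollary 3.3 Minimum-Support Solutions of Monotone LCPs** *Let $M$ be positive semidefinite and $d=n-\operatorname{rank}(M+M')$. Suppose that (16) is solvable and that its minimum-support solutions have $k\ge1$ nonzero components. Then they have at most $\Psi(d,k)$ distinct supports. If $M$ is symmetric, there are at most $\Phi_0(d,k)$ minimum-support solutions, and this bound is attained for all $d$ and $k$.*

**Proof** The set (17) has dimension at most $d$, so Corollary 2.6 gives the first assertion. If $M$ is symmetric, the last equation in (17) makes $Mx+q\ge0$ redundant, and Theorem 3.1 applies with $f=0$.

For attainment, take $A$ and $b$ from (12) with $m=k$, and put $M=A'A$ and $q=-A'b$. Then $M$ has nullity $d$, and (16) is the optimality condition for minimizing $\|Ax-b\|_2^2$ over $x\ge0$. Its solution set is therefore $P_{d,k}$. $\diamondsuit$

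## 4 Computing All Minimum Supports

Let $X$ be a nonempty polyhedral set of nonnegative vectors in $\mathbb R^n$, given by linear constraints. This covers the solution set of a linear program or of a monotone complementarity problem, once one solution is known.

Call a pair $(t,I)$, with $I\subset[t]$, *realizable* if some $x\in X$ has $\operatorname{supp}x\cap[t]=I$. This holds exactly when the linear program
$$\max_{x,\zeta}\ \{\zeta\mid x\in X,\ \zeta\le1,\ x_i\ge\zeta\ (i\in I),\ x_i=0\ (i\in[t]\setminus I)\} \tag{18}$$
is feasible and has a positive value. The following algorithm is ordinary best-first branching. What is new is the bound on its length.

**Algorithm 4.1 Support Enumeration** *Start with a list containing only $(0,\emptyset)$. Repeatedly remove a pair $(t,I)$ with $|I|$ smallest. If $t=n$, output $I$. Otherwise test $(t+1,I)$ and $(t+1,I\cup\{t+1\})$ by (18), and add the realizable ones to the list. Stop when the list is empty, or when every set in it has more elements than a set already output.*

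**Theorem 4.2 Worst-Case Optimality of Support Enumeration** *Let $X$ have dimension at most $d$, and let its minimum supports have $k\ge1$ elements. Algorithm 4.1 outputs exactly these supports and solves at most $2n(1+\Psi(d,k))$ linear programs. For every $d$ and $k$, there is an instance with at least $\Psi(d,k)/\min\{k,d+1\}$ supports to output.*

**Proof** Until a minimum support $I$ is output, the list contains a pair $(t,I\cap[t])$. Together with the stopping rule, this shows that all minimum supports are output and that no pair with more than $k$ elements is ever removed.

For each $t<n$, the sets $I$ of the removed pairs $(t,I)$ are distinct supports in the projection of $X$ onto its first $t$ components. This projection is a nonnegative set of dimension at most $d$. By Corollary 2.6, there are at most $1+\Psi(d,k)$ such pairs, and each costs two linear programs. The last assertion follows from Theorem 3.2. $\diamondsuit$

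## 5 Summary & Conclusion

We have determined the largest possible number of minimum-support solutions of a concave program with equality and nonnegativity constraints, and of a symmetric monotone linear complementarity problem. For given dimension and sparsity, additional variables and degeneracy never raise this number above its value for a dual cyclic polytope. The same is true for faces of every dimension, which strengthens the Upper Bound Theorem. It also shows that all minimum supports of a linear program can be listed with a number of linear programs within a polynomial factor of the worst-case output length.

Under general inequality constraints, our upper and lower bounds differ by a factor of at most $\min\{k,d+1\}$. We do not know whether $\mu(d,k)=\max_j\Phi_j(d,k)$.

## References

[1] N. Alon and G. Kalai. A simple proof of the upper bound theorem. *European Journal of Combinatorics*, 6:211–214, 1985.

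[2] D. Bayer and B. Sturmfels. Cellular resolutions of monomial modules. *Journal für die reine und angewandte Mathematik*, 502:123–140, 1998.

[3] B. Bollobás. On generalized graphs. *Acta Mathematica Academiae Scientiarum Hungaricae*, 16:447–452, 1965.

[4] A. Charnes. Optimality and degeneracy in linear programming. *Econometrica*, 20:160–170, 1952.

[5] X. Chen and S. Xiang. Sparse solutions of linear complementarity problems. *Mathematical Programming*, 159:539–556, 2016.

[6] P. Damaschke. Sparse solutions of sparse linear systems: Fixed-parameter tractability and an application of complex group testing. *Theoretical Computer Science*, 511:137–146, 2013.

[7] P. Frankl. An extremal problem for two families of sets. *European Journal of Combinatorics*, 3:125–127, 1982.

[8] G. Kalai. Intersection patterns of convex sets. *Israel Journal of Mathematics*, 48:161–174, 1984.

[9] L. Lovász. Flats in matroids and geometric graphs. In P. J. Cameron, editor, *Combinatorial Surveys*, pages 45–86. Academic Press, London, 1977.

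[10] O. L. Mangasarian. A simple characterization of solution sets of convex programs. *Operations Research Letters*, 7(1):21–26, 1988.

[11] O. L. Mangasarian. Minimum-support solutions of polyhedral concave programs. Mathematical Programming Technical Report 97-05, University of Wisconsin, Madison, April 1997. Revised March 1998.

[12] P. McMullen. The maximum numbers of faces of a convex polytope. *Mathematika*, 17:179–184, 1970.

[13] E. Nevo, G. Pineda-Villavicencio, J. Ugon, and D. Yost. Almost simplicial polytopes I. The lower and upper bound theorems. arXiv:1510.08258, 2015.

[14] G. M. Ziegler. *Lectures on Polytopes*. Springer, New York, 1995.
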